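# From Structural Causal Models to Time Scales: stability under all interventions can force exponential stiffness

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct linear cyclic Structural Causal Models (SCMs) on $D$ real variables, with bounded causal effects, that dictate the time scales of their underlying dynamics. Every continuously differentiable Ordinary Differential Equation (ODE) in these variables that induces such a model, and is locally exponentially stable under all perfect interventions, has time scales spanning a ratio exponential in $D$. For first-order ODEs we give an upper bound on the spread of the rates with the same exponent. Exponential lower bounds persist for arbitrarily weak causal effects and for mass-spring type equations of any fixed order. If $r$ arbitrarily connected latent variables are allowed, there are models for which the ratio is still $\exp(\Omega((D/r)^{1/3}))$.

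## 1 Introduction

Cyclic causal models are commonly read as descriptions of systems that have come to rest. Mooij, Janzing and Schölkopf (2013) made this reading precise in continuous time: under stability assumptions, the equilibria of an ODE are described by an SCM, in a way that commutes with perfect interventions. The construction has since been extended to time-dependent interventions (Rubenstein et al., 2018) and random differential equations (Bongers et al., 2018), and cyclic SCMs now have a general theory (Bongers et al., 2021).

Mooij et al. recommend SCMs for systems that equilibrate too quickly to be followed in time. They remark that their construction discards the speed of convergence, and that it treats cyclic and acyclic models alike. One might therefore hope for a quantitative converse: a well-behaved SCM that comes from a stable ODE should also come from one that equilibrates quickly. For linear acyclic models this holds, since all variables can be given the same time scale.

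The qualitative converse for linear models is known. An intervention selects a principal submatrix of the Jacobian (e.g., Sokol, 2013), so exponential stability under all interventions requires the determinant conditions of Hicks (1939). Whether a system satisfying them is stable depends on the rates at which its variables adjust (Metzler, 1945). Desai et al. (2026) recently discussed this dependence for causal models. Suitable rates always exist, both for the full system (Fisher and Fuller, 1958; Ballantine, 1970) and simultaneously for all its subsystems (Locatelli and Schiavoni, 2012). The last result is the closest to ours. The classical technique makes each variable much slower than the previous one. A single negative loop with high gain is known to need unequal rates (Thron, 1991), but we know of no earlier proof that a long hierarchy of rates is needed when all causal effects are bounded.

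Here we show that it is needed. Our basic example is

$$X_i = 10\sum_{j<i}X_j-\sum_{j>i}X_j,\qquad i=1,\dots,D. \tag{1}$$

No causal effect in this model exceeds 10 in absolute value, under any intervention. It is induced by an ODE that is exponentially stable under all interventions. Yet in every such ODE, two variables have rates that differ by a factor of at least $2^{\lfloor (D-1)/2\rfloor}$. Section 3 proves this and shows that the exponent is optimal. Section 4 treats weak effects and equations of higher order, and Section 5 treats latent variables.

Throughout, the SCMs are deterministic and linear, with real-valued variables. The ODEs must be continuously differentiable, but may be nonlinear and may have any graph.

## 2 Structural Causal Models and their dynamics

Let $\mathcal I:=\{1,\dots,D\}$. For a matrix $A$ and $S\subseteq\mathcal I$, we write $A_S$ for the principal submatrix, with $\det A_\emptyset:=1$. A scalar added to a matrix stands for that multiple of the identity. A real polynomial is *Hurwitz* if all its roots have negative real part.

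### 2.1 Structural equations

A linear SCM $\mathcal M$ consists of equations $X_i=(B\boldsymbol X)_i$, where $B$ has zero diagonal. We put $A:=\mathrm{Id}-B$. The intervention $\mathrm{do}(\boldsymbol X_I=\boldsymbol\xi_I)$ substitutes $X_i=\xi_i$ for the equations with $i\in I$. The variables in $S=\mathcal I\setminus I$ are called *free*.

**Definition 1** *The SCM $\mathcal M$ is* Hicksian *if $\det A_S>0$ for all $S\subseteq\mathcal I$. Each intervened model then has a unique solution $\boldsymbol X^*$. The* causal effects *of $\mathcal M$ are the numbers $\partial X_i^*/\partial\xi_j$, for all $I$, all $j\in I$ and all $i\notin I$. Its* feedback ratio *is $L:=\pi_{\max}/\pi_{\min}$, where $\pi_{\max}$ and $\pi_{\min}$ are the largest and smallest of the numbers*

$$\pi(i\mid S):=\frac{\det A_{S\cup\{i\}}}{\det A_S},\qquad i\notin S.$$

By the Schur complement formula, $\pi(i\mid S)$ is one minus the gain with which a change of $X_i$ returns to its own equation through the variables in $S$. In particular $\pi(i\mid\emptyset)=1$. A bound on $L$ thus excludes feedback that is very strong or close to singular. It does not depend on the units of the variables.

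### 2.2 Inducing ODEs

Let $\mathcal D$ be an ODE $\dot X_i=f_i(\boldsymbol X)$ with $f_i\in C^1(\mathbb R^D)$. An intervention holds $\boldsymbol X_I$ at $\boldsymbol\xi_I$ while the free variables follow their equations.

**Definition 2** *The ODE $\mathcal D$* induces *$\mathcal M$ if, for all $i$ and $\boldsymbol x$, we have $f_i(\boldsymbol x)=0\iff (A\boldsymbol x)_i=0$.*

This holds whenever the construction of Mooij et al. (2013, Section 4.4) returns $\mathcal M$. Since $f_i$ vanishes on the hyperplane $(A\boldsymbol x)_i=0$, its gradient at the origin is a multiple of the $i$'th row of $A$. Hence

$$\nabla\boldsymbol f(\boldsymbol 0)=-KA,\qquad K=\mathrm{diag}(k_1,\dots,k_D). \tag{2}$$

We call $k_i$ the *rate* of $X_i$. Under $\mathrm{do}(\boldsymbol X_{\mathcal I\setminus S}=\boldsymbol 0)$ the origin remains an equilibrium, and the Jacobian of the free variables is $-K_SA_S$.

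### 2.3 Stiffness

**Definition 3** *Let $\lambda$ range over the eigenvalues of the Jacobians of the free variables, at all equilibria and under all interventions, including the empty one. Put $\nu:=\sup|\lambda|$ and $\mu:=\inf(-\mathrm{Re}\,\lambda)$. The* stiffness *of $\mathcal D$ is $\sigma(\mathcal D):=\nu/\mu$ if $\mu>0$, and $\sigma(\mathcal D):=\infty$ otherwise.*

Stiffness is the longest relaxation time, measured in units of the shortest time scale. It is infinite if some intervened equilibrium is not locally exponentially stable, so our lower bounds need no separate stability hypothesis.

If $\mathcal D$ induces $\mathcal M$ and has finite stiffness, then $\det(K_SA_S)>0$ for all $S$. Hence all rates are positive and $\mathcal M$ is Hicksian. Taking $S$ to be a singleton also gives

$$\sigma(\mathcal D)\ge k_{\max}/k_{\min}. \tag{3}$$

#### 2.3.1 Example: acyclic models

If $\mathcal M$ is acyclic, every $B_S$ is nilpotent. Then $L=1$, and $\dot{\boldsymbol X}=-A\boldsymbol X$ has stiffness 1. If $\mathcal M$ is cyclic, the nodes $S$ of a shortest directed cycle span no other edges, so $\det A_S\ne1$. Thus a Hicksian model has $L=1$ exactly when it is acyclic.

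## 3 First-order equations

In this section we determine how widely a model with a given feedback ratio can force its rates to be spread.

### 3.1 A family of models

For $0<a\le1$ and $b\ge a$, let $\mathcal M_D(a,b)$ be the SCM

$$X_i=b\sum_{j<i}X_j-a\sum_{j>i}X_j,\qquad i\in\mathcal I.$$

Part (i) of the following lemma is a classical determinant evaluation.

**Lemma 1** *Consider $\mathcal M_D(a,b)$. (i) For all $S$ and all $p_i\in\mathbb C$,*

$$\det\big(\mathrm{diag}(p_i)-B\big)_S=\frac{a\prod_{i\in S}(p_i+b)+b\prod_{i\in S}(p_i-a)}{a+b}. \tag{4}$$

*(ii) The model is Hicksian, and $1\le\pi(i\mid S)\le1+b$. If $a=1$, then $\det A_S=(1+b)^{|S|-1}$ for $S\neq\emptyset$. (iii) All causal effects are at most $\frac{b(a+b)}{a(1+b)}$ in absolute value.*

**Proof.** (i) Add $t$ to every entry of the matrix. This is a rank-one change, so the determinant is affine in $t$. The matrix is triangular at $t=b$ and at $t=-a$. Interpolating to $t=0$ gives (4).

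(ii) Put $p_i=1$ in (4). The minors are positive and take the stated values for $a=1$. The ratio $\pi(i\mid S)$ is the average of $1+b$ and $1-a$ with weights $a(1+b)^{|S|}$ and $b(1-a)^{|S|}$. This average is 1 for $S=\emptyset$ and is nondecreasing in $|S|$.

(iii) Let $\boldsymbol x$ solve the model with free set $S$, when one intervened variable $X_j$ is set to 1 and the others to 0. Define

$$z_i:=a\sum_{l>i}x_l-b\sum_{l\le i}x_l,\qquad i=0,\dots,D.$$

Then $z_{i-1}-z_i=(a+b)x_i$ and $z_D=-(b/a)z_0$. For $i\in S$, the structural equation reads $x_i=-z_i/(1+b)$. So $z_{i-1}=qz_i$, with $q:=(1-a)/(1+b)\in[0,1)$. For intervened $i\ne j$ we have $z_{i-1}=z_i$.

Following these relations from $z_{j-1}$ down to $z_0$, and from $z_D$ down to $z_j$, gives $z_j=-(b/a)q^{|S|}z_{j-1}$. Since $z_{j-1}-z_j=a+b$, we get $0<z_{j-1}\le a+b$. The same relations now give $|z_i|\le(b/a)(a+b)$ for all $i$. Dividing by $1+b$ bounds $|x_i|$ for $i\in S$. □

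### 3.2 Lower bound

In these models all sets of three variables look the same. For $a=1$ and large $b$, three variables with similar rates oscillate with growing amplitude once the others are held fixed. Each time scale can therefore accommodate only two variables.

**Theorem 1** *Let $L>9$ and $D\ge3$. The model $\mathcal M_D(1,L-1)$ is Hicksian, has feedback ratio $L$, and has causal effects of absolute value at most $L-1$. Let $\mathcal D$ be any ODE of finite stiffness that induces it. Then: (i)*

$$\sigma(\mathcal D)\ \ge\ \frac{k_{\max}}{k_{\min}}\ \ge\ \Big(\frac{L-7}{2}\Big)^{\lfloor (D-1)/2\rfloor}.$$

*(ii) The Jacobian of the observational system has an eigenvalue of modulus at least $k_{\max}/D$ and an eigenvalue of modulus at most $DLk_{\min}$.*

**Proof.** The properties of the model follow from Lemma 1.

(i) Let $|S|=3$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of the three rates. By Lemma 1(ii),

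$$\det(s+K_SA_S)=s^3+e_1s^2+Le_2s+L^2e_3. \tag{5}$$

This polynomial is Hurwitz, so the Routh–Hurwitz criterion gives $Le_1e_2>L^2e_3$. Equivalently,

$$\Big(\sum_{i\in S}k_i\Big)\Big(\sum_{i\in S}\frac1{k_i}\Big)>L.$$

Let $\rho\geq1$ be the ratio of the largest to the smallest of the three rates. The left side is convex in the middle rate, so it is maximal when that rate equals one of the other two. Its value is then $5+2\rho+2/\rho\le7+2\rho$. Hence $\rho>(L-7)/2$. Now sort all $D$ rates and apply this to the triples in positions $(1,2,3)$, $(3,4,5)$, and so on. Together with (3), this proves (i).

(ii) We have $\mathrm{tr}(KA)=\sum_ik_i$. Since $(A^{-1})_{ii}=1/L$, we also have $\mathrm{tr}\big((KA)^{-1}\big)=\sum_i1/(Lk_i)$. Each trace is a sum of $D$ eigenvalues, and the claims follow. □

By (ii), the slow mode is present even if no intervention is ever performed.

#### 3.2.1 Example: 101 variables

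Model (1) has $L=11$. For $D=101$, its rates span a factor of at least $2^{50}$. If the fastest variable has a relaxation time of one microsecond, the slowest has one of more than 35 years.

### 3.3 Upper bound

Conversely, two variables can always share a time scale. We use two known facts about a polynomial $\sum_{j=0}^nc_js^{n-j}$ with positive coefficients:

- It is Hurwitz if $c_jc_{j+1}\ge2.2\,c_{j-1}c_{j+2}$ for $1\le j\le n-2$ (Lipatov and Sokolov, 1978; see Katkova and Vishnyakova, 2008, for the optimal constants).
- Its roots have modulus at most $\max_jc_j/c_{j-1}$ (the Eneström–Kakeya theorem).

**Theorem 2** *Let $\mathcal M$ be any Hicksian SCM with feedback ratio $L$, and put $k_i:=(12L)^{-\lfloor(i-1)/2\rfloor}$. The ODE $\dot{\boldsymbol X}=-KA\boldsymbol X$ induces $\mathcal M$, is globally exponentially stable under every intervention, and satisfies*

$$\frac{k_{\max}}{k_{\min}}=(12L)^{\lfloor(D-1)/2\rfloor},\qquad\sigma\le220\,L\,(12L)^{\lfloor(D-1)/2\rfloor}.$$

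**Proof.** Put $\gamma:=24/11$ and $\theta:=\pi_{\min}k_{\min}/100$. Fix a nonempty free set $S$ and renumber its elements $1,\dots,n$ in order of decreasing rate. Each rate occurs at most twice, and distinct rates differ by a factor of at least $12L\ge12$. Therefore

$$\sum_{i\ge j}k_i\le\gamma k_j,\qquad\sum_{i\le j}\frac1{k_i}\le\frac\gamma{k_j},\qquad k_{j+2}\le\frac{k_j}{12L}.$$

We have $\det(s+K_SA_S)=\sum_jc_js^{n-j}$, where

$$c_j=\sum_{T\subseteq S,\ |T|=j}w(T),\qquad w(T):=\det A_T\prod_{i\in T}k_i.$$

A set $T$ of size $j$ contains some $i\ge j$, and $w(T)\le\pi_{\max}k_i\,w(T\setminus\{i\})$. A set $T$ of size $j-1$ omits some $i\le j$, and $w(T)\le w(T\cup\{i\})/(\pi_{\min}k_i)$. Summing each inequality over $T$ gives

$$\frac{\pi_{\min}k_j}{\gamma}\le\frac{c_j}{c_{j-1}}\le\gamma\pi_{\max}k_j.$$

Hence all eigenvalues have modulus at most $\gamma\pi_{\max}$, and

$$\frac{c_jc_{j+1}}{c_{j-1}c_{j+2}}\ge\frac{k_j}{\gamma^2Lk_{j+2}}\ge\frac{12}{\gamma^2}>2.52. \tag{6}$$

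To bound the real parts, replace $A$ by $A-\theta K^{-1}$. Its principal minors are

$$\det(A-\theta K^{-1})_T=\sum_{U\subseteq T}\det A_{T\setminus U}\prod_{i\in U}\Big(-\frac\theta{k_i}\Big).$$

Since $\det A_{T\setminus U}\le\pi_{\min}^{-|U|}\det A_T$, the relative change of each minor is at most

$$\prod_{i\in T}\Big(1+\frac{\theta}{\pi_{\min}k_i}\Big)-1\le e^{\gamma/100}-1<0.025.$$

The same then holds for each $c_j$. So the coefficients stay positive, and the ratios in (6) stay above $2.52\,(0.975/1.025)^2>2.2$. It follows that $\det(s+K_SA_S-\theta)$ is Hurwitz, that is, all eigenvalues of $-K_SA_S$ have real part below $-\theta$.

The intervened systems are affine, so they are globally exponentially stable. Finally, $\sigma\le\gamma\pi_{\max}/\theta\le220L/k_{\min}$. □

For $L>9$, the worst case over all models of the smallest achievable $k_{\max}/k_{\min}$ is thus $\Theta(L)^{\lfloor(D-1)/2\rfloor}$.

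## 4 Weak effects and equations of higher order

Theorem 1 uses fairly strong feedback. It also does not cover the mass-spring system of Mooij et al. (2013), where each position has a momentum that is omitted from the SCM. In this section we remove both restrictions.

### 4.1 Equations of higher order

**Definition 4** *An* ODE of order at most $n$ *consists of equations*

$$X_i^{(n_i)}=f_i\big(\boldsymbol X,\dot X_i,\dots,X_i^{(n_i-1)}\big),\qquad1\le n_i\le n,$$

*with $f_i\in C^1$. It* induces *$\mathcal M$ if $f_i(\boldsymbol x,0,\dots,0)=0\iff(A\boldsymbol x)_i=0$. An intervention on $X_i$ also sets its derivatives to zero. Stiffness is that of the equivalent first-order system.*

Each equation may involve the values of all variables, but only the derivatives of its own variable.

Suppose the stiffness is finite. As in (2), the gradient of $f_i$ with respect to $\boldsymbol X$ at the origin is $-k_i$ times the $i$'th row of $A$. Here $k_i\neq0$, since otherwise zero would be an eigenvalue when only $X_i$ is free. After division by $k_i$, the linearized equations read

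$$p_i(d/dt)\,X_i=(B\boldsymbol X)_i, \tag{7}$$

where $p_i$ is a real polynomial of degree $n_i$ with $p_i(0)=1$. Its roots are the eigenvalues when only $X_i$ is free, so it is Hurwitz.

**Lemma 2** *Let $p$ be a nonconstant Hurwitz polynomial with $p(0)=1$. (i) If $|\arg s|\le\pi/4$, then $|p(s)|\ge1$. (ii) The coefficients of $p$ are positive, and for $s>0$ we have $sp'(s)\ge p(s)-1$ and $p(2s)\le p(s)^4$.*

**Proof.** The polynomial is a product of factors $q(s)=1+\alpha s+\beta s^2$ with $\alpha>0$ and $\beta\ge0$. In the sector, $\mathrm{Re}\,q(s)\ge1$, which gives (i). The factorization also shows that the coefficients are positive, and this implies $sp'(s)\ge p(s)-1$. Finally, $q(2s)\le1+4(q(s)-1)\le q(s)^4$ for $s>0$. □

### 4.2 Lower bound

We replace the Routh–Hurwitz criterion by a consequence of Schottky's theorem (Conway, 1978, Chapter XII) and Cauchy's estimate. There is an absolute constant $C_0$ with the following property: if $g$ is holomorphic on the unit disc, omits the values $0$ and $-1$, and has $|g(0)|\le2$, then $|g'(0)|\le C_0$.

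**Theorem 3** *There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1]$ and every $D$, some Hicksian SCM on $D$ variables has the following properties. (i) Its causal effects are at most $\varepsilon$ in absolute value, and its feedback ratio is at most $1+\varepsilon$. (ii) For every $n$, every ODE $\mathcal D$ of order at most $n$ that induces it satisfies*

$$\sigma(\mathcal D)\ge\frac{2^{c\varepsilon D}}{3n}.$$

**Proof.** Fix an absolute constant $G\ge3$ with $\ln G>6C_0$. Take $\mathcal M_D(a,b)$ with $b:=\varepsilon/(2G)$ and $a:=b/G$. Lemma 1 gives (i).

For (ii), assume that the stiffness is finite. Let $s_i>0$ be the unique positive solution of $p_i(s_i)=2$, and put

$$N:=\Big\lceil\frac{\ln G}{\ln(1+b/16)}\Big\rceil=O(1/\varepsilon).$$

We claim that no interval $[t/2,t]$ contains $s_i$ for $N$ different indices.

Suppose one does. For these indices, $2\le p_i(t)\le16$ by Lemma 2(ii). The functions $u_i:=(p_i+b)/(p_i-a)$ therefore satisfy $1+b/16\le u_i(t)\le2$. Adding indices one at a time, we find a set $S$ with $G\le\prod_{i\in S}u_i(t)\le2G$. Define

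$$g(\zeta):=\frac1G\prod_{i\in S}u_i\big(t(1+\zeta/2)\big),\qquad|\zeta|<1.$$

The points $s=t(1+\zeta/2)$ have $|\arg s|<\pi/6$. There $|p_i(s)|\ge1>b>a$, so $g$ is holomorphic and omits 0.

If $g(\zeta)=-1$, then (4) and $G=b/a$ show that $(\mathrm{diag}(p_i(s))-B)_S$ is singular. By (7), $s$ is then an eigenvalue under $\mathrm{do}(\boldsymbol X_{\mathcal I\setminus S}=\boldsymbol 0)$. This is impossible because $\mathrm{Re}\,s>0$. So $g$ omits $-1$, and since $1\le g(0)\le2$, we get $|g'(0)|\le C_0$.

On the other hand, Lemma 2(ii) gives

$$-\frac{tu_i'(t)}{u_i(t)}=\frac{tp_i'(t)}{p_i(t)+b}\,\big(u_i(t)-1\big)\ge\frac13\ln u_i(t).$$

Summing over $S$ yields $|g'(0)|\ge\frac16\,g(0)\ln G>C_0$. This contradiction proves the claim.

Sorting the $s_i$, we conclude that $s_{\max}/s_{\min}\ge2^{\lfloor(D-1)/N\rfloor}\ge2^{D/N-1}$. The roots of $p_i$ have modulus between $\mu$ and $\nu$, and its coefficients are positive, so

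$$1+(s_i/\nu)^{n_i}\le p_i(s_i)=2\le(1+s_i/\mu)^n.$$

Hence $(\mu\ln2)/n\le s_i\le\nu$ for all $i$. Therefore $\nu/\mu\ge(\ln2/n)\,2^{D/N-1}\ge2^{D/N}/(3n)$. □

Feedback ratio 1 thus permits stiffness 1 in every dimension, whereas every bound $1+\varepsilon$ on it admits models that force exponential stiffness.

## 5 Latent variables

An SCM may describe only some of the variables of a system. In this section we allow further variables, which may interact with all the observed ones and are never intervened on.

### 5.1 Systems with latent variables

**Definition 5** *An* ODE with $r$ latent variables *is a $C^1$ system $\dot{\boldsymbol X}=\boldsymbol f(\boldsymbol X,\boldsymbol Y)$, $\dot{\boldsymbol Y}=\boldsymbol g(\boldsymbol X,\boldsymbol Y)$ with $\boldsymbol Y\in\mathbb R^r$. It* induces *$\mathcal M$ if $\boldsymbol g(\boldsymbol x,\cdot)$ has a unique zero $\boldsymbol y^*(\boldsymbol x)$ for every $\boldsymbol x$, and*

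$$f_i(\boldsymbol x,\boldsymbol y^*(\boldsymbol x))=0\iff(A\boldsymbol x)_i=0.$$

*Stiffness is defined using all interventions on $\boldsymbol X$, with $\boldsymbol Y$ always free.*

Suppose the stiffness is finite, and write the Jacobian at $(\boldsymbol 0,\boldsymbol y^*(\boldsymbol 0))$ as

$$\begin{pmatrix}P&Q\\R&H\end{pmatrix}.$$

Intervening on all of $\boldsymbol X$ shows that $H$ is invertible. By the implicit function theorem, $\boldsymbol y^*$ is $C^1$ near the origin. The argument for (2) then gives $P-QH^{-1}R=-KA$ with $K$ diagonal.

Let $\chi_S$ be the characteristic polynomial at this equilibrium under $\mathrm{do}(\boldsymbol X_{\mathcal I\setminus S}=\boldsymbol 0)$. It is monic and Hurwitz, of degree $|S|+r$. Taking a Schur complement gives

$$\chi_S(s)=\chi_\emptyset(s)\det\big(s+K_SA_S-Q_SW(s)R_S\big),\qquad W(s):=H^{-1}+(s-H)^{-1}. \tag{8}$$

Here $Q_S$ consists of the rows of $Q$ in $S$, and $R_S$ of the columns of $R$ in $S$.

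The latent variables contribute a term of rank at most $r$. This limits what they can do for many subsystems at once.

**Lemma 3** *Let $T_1,\dots,T_p$ be disjoint sets of variables with no edges of $\mathcal M$ between different sets. Put $d_v(s):=\det(s+K_{T_v}A_{T_v})$, and write $T(V):=\bigcup_{v\in V}T_v$ for $V\subseteq[p]:=\{1,\dots,p\}$. Then for all $s\in\mathbb C$,*

$$|\chi_{T([p])}(s)|\le3^p\max_{|V|\le r}\ |\chi_{T(V)}(s)|\prod_{v\notin V}|d_v(s)|.$$

**Proof.** By continuity, we may assume that $\chi_\emptyset(s)$ and all $d_v(s)$ are nonzero. The matrix $A_{T(V)}$ is block diagonal. So (8) and Sylvester's determinant identity give

$$\varphi(V):=\frac{\chi_{T(V)}(s)}{\prod_{v\in V}d_v(s)}=\chi_\emptyset(s)\det\Big(\mathrm{Id}_r-\sum_{v\in V}F_v\Big),$$

where $F_v:=W(s)R_{T_v}(s+K_{T_v}A_{T_v})^{-1}Q_{T_v}$ is an $r\times r$ matrix.

Thus $\varphi$ is a polynomial of degree at most $r$ in the indicator vector of $V$. By Möbius inversion, the coefficient of the monomial indexed by $U$ in its multilinear form is $\sum_{V\subseteq U}(-1)^{|U\setminus V|}\varphi(V)$. Hence

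$$\varphi([p])=\sum_{|U|\le r}\ \sum_{V\subseteq U}(-1)^{|U\setminus V|}\varphi(V).$$

This sum has at most $3^p$ terms. Multiplying by $\prod_vd_v(s)$ proves the lemma. □

### 5.2 Lower bound

For $n\ge3$, let $\mathcal M_{m,n}$ be the disjoint union of $m$ copies of $\mathcal M_n(1,10)$. It is a Hicksian model on $D=mn$ variables, with feedback ratio 11 and causal effects of absolute value at most 10.

**Theorem 4** *There is an absolute constant $c>0$ such that, for every $r\geq 1$, every ODE $\mathcal D$ with at most $r$ latent variables that induces $\mathcal M_{m,n}$ satisfies*

$$\sigma(\mathcal D)\ge\frac1{11}\exp\Big(c\min\big\{n,\sqrt{m/r}\,\big\}\Big).$$

*For $m=rn^2$, the bound is $\frac1{11}\exp\big(c(D/r)^{1/3}\big)$.*

**Proof.** Assume that $\sigma:=\sigma(\mathcal D)$ is finite, and rescale time so that $\nu=1$. We may assume that there are exactly $r$ latent variables, since adding isolated ones with $\dot Y=-Y$ leaves $\sigma$ unchanged. Put $\Sigma:=11\sigma$, so that $\ln\Sigma>2$. All implied constants below are absolute.

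*Most rates lie in a bounded range.* Since $W(0)=0$, (8) gives

$$\chi_S(0)=\chi_\emptyset(0)\det A_S\prod_{i\in S}k_i.$$

All eigenvalues have modulus in $[1/\sigma,1]$, so $\sigma^{-|S|-r}\le\chi_S(0)\le1$. Moreover, $1\le\det A_S\le11^{|S|}$. Hence all $k_i$ are positive, and for $|S|=r$,

$$(11\sigma^2)^{-r}\le\prod_{i\in S}k_i\le\sigma^r.$$

So fewer than $r$ rates exceed $\Sigma$, and fewer than $r$ are below $\Sigma^{-2}$.

*Many triples have nearly the same unstable root.* For three variables in one copy, all with rate 1, the polynomial (5) is

$$s^3+3s^2+33s+121=\tfrac1{11}\big((s+11)^3+10s^3\big).$$

It has the root $\lambda_0:=11/(10^{1/3}e^{\mathrm i\pi/3}-1)$, for which $|\lambda_0|<6$ and $\beta:=\mathrm{Re}\,\lambda_0\in(0,1)$. Put $\delta:=\beta^3/6$. By continuity and homogeneity, there is an absolute constant $\rho>1$ such that every triple $T$ within one copy, with rates in $[\omega,\rho\omega]$, satisfies

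$$|\det(\omega\lambda_0+K_TA_T)|\le\delta\omega^3. \tag{9}$$

Cover $[\Sigma^{-2},\Sigma]$ by $N=O(\ln\Sigma)$ intervals $[\omega,\rho\omega]$ with $\omega\ge\Sigma^{-2}$. If $n\le2N$ or $m<4r$, then $\min\{n,\sqrt{m/r}\}=O(\ln\Sigma)$ and we are done.

Otherwise, at least $m-2r\ge m/2$ copies have all their rates in $[\Sigma^{-2},\Sigma]$. Each of these copies has three rates in a common interval. Therefore a single interval $[\omega,\rho\omega]$ contains the rates of triples $T_1,\dots,T_p$ from $p\ge m/(2N)$ different copies.

*The latent variables cannot stabilize so many triples.* Apply Lemma 3 at $s=\omega\lambda_0$. The roots of every $\chi_S$ lie in the left half of the closed unit disc, so

$$|\chi_{T([p])}(s)|\ge(\beta\omega)^{3p+r},\qquad|\chi_{T(V)}(s)|\le(1+6\omega)^{3|V|+r}.$$

Insert these bounds and (9), and divide by $\omega^{3p+r}$. Using $\delta<1$ and $6+1/\omega\le\Sigma^3$, we obtain

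$$\beta^{3p+r}\le3^p\,\Sigma^{12r}\,\delta^{p-r}.$$

By the choice of $\delta$, this says $2^p\le(6\beta^{-4}\Sigma^{12})^r$. Hence $p=O(r\ln\Sigma)$, and $m\le2Np=O(r\ln^2\Sigma)$. So again $\min\{n,\sqrt{m/r}\}=O(\ln\Sigma)$. □

For example, take $n=\lceil\ln^2m\rceil$ and let $m\to\infty$. Stiffness polynomial in $D$ then requires $\Omega(D/\ln^4D)$ latent variables.

### 5.3 Upper bound

For these models, the restriction on the number of latent variables cannot be dropped.

**Theorem 5** *The model $\mathcal M_{m,n}$ is induced by a linear ODE with $m$ latent variables and stiffness $O(n^3)$.*

**Proof.** It suffices to treat $m=1$. Let $\boldsymbol 1$ be the all-ones vector and $\tilde A:=A+\frac92\boldsymbol 1\boldsymbol 1^{\top}$. Then $\tilde A$ is $\frac{11}2$ times the matrix of $\mathcal M_n(1,1)$, and $\tilde A-\frac{11}2$ is skew-symmetric. The system

$$\dot{\boldsymbol X}=-\tilde A\boldsymbol X+\tfrac92\boldsymbol 1Y,\qquad\dot Y=\kappa(\boldsymbol 1^{\top}\boldsymbol X-Y),\qquad\kappa:=\frac1{22n^2},$$

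induces $\mathcal M_n(1,10)$. Bounding row sums gives $\nu\le11n$. If no observed variable is free, the only eigenvalue is $-\kappa$.

For a nonempty free set $S$, put $\psi(s):=\frac92\boldsymbol 1^{\top}(s+\tilde A_S)^{-1}\boldsymbol 1$. On the half-plane $\mathrm{Re}\,s\ge-1$ we have $\|(s+\tilde A_S)^{-1}\|\le2/9$, so $|\psi|\le n$ and $|\psi'|\le n$ there. By the matrix determinant lemma and Lemma 1(ii),

$$1-\psi(0)=\frac{\det A_S}{\det\tilde A_S}=\frac{11^{|S|-1}}{(11/2)^{|S|}\,2^{|S|-1}}=\frac2{11}.$$

An eigenvalue $s$ in this half-plane satisfies $s=-\kappa(1-\psi(s))$. Hence $|s|\le2\kappa n$, and $|\psi(s)-\psi(0)|\le2\kappa n^2=1/11$. It follows that $\mathrm{Re}\,s\le-\kappa/11$. Thus $\mu\ge\kappa/11$ and $\sigma\le2662\,n^3$. □

When $n/\ln D\to\infty$, the number of latent variables that $\mathcal M_{m,n}$ needs for polynomial stiffness therefore lies between $\Omega(m/\ln^2D)$ and $m$.

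## 6 Discussion

An SCM does not determine the rates of the system that it describes. Once stability under all interventions is assumed, however, it can force them to be exponentially far apart. The correspondence of Mooij et al. (2013) therefore has no converse with polynomially bounded stiffness, even for linear Hicksian models whose causal effects are all small. In terms of matrices, Theorems 1 and 2 determine the worst-case spread of the scalings of Locatelli and Schiavoni (2012) for feedback ratio $L>9$, up to a constant factor in the base.

The results also show that speed can reveal latent variables. Suppose a smooth system has the equilibria (1) for large $D$, and relaxes within a moderate range of time scales under every intervention. Then $X_1,\dots,X_D$ cannot be its complete state, although the equilibria alone are consistent with that. By Theorem 5, one omitted variable can account for the difference.

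Three limitations remain. First, stiffness concerns the behavior near an equilibrium. We have not bounded the time to reach a fixed accuracy, and we have not treated dynamics that fail to be differentiable. Second, our proofs use interventions on many variables at once. We do not know whether bounded causal effects and a bounded feedback ratio can force exponential stiffness when only the observational system and the single-variable subsystems must be stable. Third, we do not know whether such models can force superpolynomial stiffness when the number of latent variables is unlimited.

## References

Ballantine, C. S. (1970). Stabilization by a diagonal matrix. *Proceedings of the American Mathematical Society*, 25:728–734.

Bongers, S., Blom, T., and Mooij, J. M. (2018). Causal modeling of dynamical systems. arXiv:1803.08784.

Bongers, S., Forré, P., Peters, J., and Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49:2885–2915.

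Conway, J. B. (1978). *Functions of One Complex Variable I*. Springer, second edition.

Desai, S., Parimi, M., and Singh, N. (2026). Confounding and the Giffen paradox. arXiv:2612.24644.

Fisher, M. E. and Fuller, A. T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54:417–425.

Hicks, J. R. (1939). *Value and Capital*. Clarendon Press.

Katkova, O. M. and Vishnyakova, A. M. (2008). A sufficient condition for a polynomial to be stable. *Journal of Mathematical Analysis and Applications*, 347:81–89.

Lipatov, A. V. and Sokolov, N. I. (1978). Some sufficient conditions for stability and instability of continuous linear stationary systems. *Automation and Remote Control*, 39:1285–1291.

Locatelli, A. and Schiavoni, N. (2012). A necessary and sufficient condition for the stabilisation of a matrix and its principal submatrices. *Linear Algebra and its Applications*, 436:2311–2314.

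Metzler, L. A. (1945). Stability of multiple markets: the Hicks conditions. *Econometrica*, 13:277–292.

Mooij, J. M., Janzing, D., and Schölkopf, B. (2013). From ordinary differential equations to structural causal models: the deterministic case. In *Uncertainty in Artificial Intelligence*. arXiv:1408.2063.

Rubenstein, P. K., Bongers, S., Schölkopf, B., and Mooij, J. M. (2018). From deterministic ODEs to dynamic structural causal models. In *Uncertainty in Artificial Intelligence*. arXiv:1608.08028.

Sokol, A. (2013). Intervention in Ornstein-Uhlenbeck SDEs. arXiv:1308.2152.

Thron, C. D. (1991). The secant condition for instability in biochemical feedback control, I. *Bulletin of Mathematical Biology*, 53:383–401.
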